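# Are the Classes Really There? Sharp Detection Boundaries for High-Dimensional, Low-Sample Size Partially Labeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Class labels are often assigned by looking at the covariates, and then even a single cluster yields two significantly different classes. We ask when two genuine classes can be told apart from one cluster that has been cut in two. There are $n$ observations in dimension $d\gg n$, of which $m$ are labeled. Under the null hypothesis the covariates are Gaussian, or only log-concave, with unknown covariance, and the labeling rule is arbitrary. Under the alternative there are two Gaussian classes whose means are at least $2\rho$ apart. We find the sharp detection boundary in three regimes. When $m\ll\sqrt n$, it is $n\rho^4=d$ for both null hypotheses. When $\sqrt n\ll m\ll n$ and $d\gg m\sqrt n$, we obtain the exact limiting maximin power. The critical scale is $\rho^4\asymp d/(m\sqrt n)$, which is of smaller order than either the labeled portion or the covariates allow alone. When $d\ll m\sqrt n$, the boundary is a staircase whose heights solve truncated moment problems. For the log-concave null it has infinitely many steps. All the boundaries are attained by polynomial-time tests.

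## 1 Introduction

Before building a classifier for two disease subtypes, one would like to know whether the subtypes exist. This question has two readings. One may ask whether the two labeled groups have different distributions, or whether the population consists of more than one cluster. For high-dimensional, low-sample size (HDLSS) data, the first reading is addressed by two-sample tests (Bai and Saranadasa, 1996; Wei et al., 2016). The second is addressed by SigClust (Liu et al., 2008; Huang et al., 2015), which needs no labels.

Lu and Qiao (2015) considered the common situation in which only some observations are labeled. Their motivating example is a set of cancer subtypes, possibly ad hoc, that radiologists assign by inspecting images. They proposed SigPal, which tests the hypothesis of a single Gaussian cluster using both portions of the data. Their work raises two basic questions. Can the combined data detect classes that neither portion detects alone? And is the Gaussian model of a cluster a necessary price for working with HDLSS data?

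The motivating example also contains a difficulty: labels assigned by inspection depend on the covariates even when there is one cluster. As a toy example, let $Z\sim N(0,I_d)$ and

$$X=\xi\mu+Z,\qquad Y=\operatorname{sign}(\xi),\tag{1}$$

where $\xi$ is uniform on $\{-1,1\}$, or $N(0,\pi/2)$, or uniform on $[-2,2]$. In all three cases the class means are $\pm\mu$, and a two-sample test eventually rejects. However, the second population is Gaussian and the third is log-concave. Only the first has two clusters when $\|\mu\|$ is large.

In this article we allow an arbitrary labeling rule under the null hypothesis, and we answer both questions. With $m$ labels among $n$ observations and $d\gg\max(n,m\sqrt n)$, the smallest detectable $\|\mu\|^4$ has order

$$d/\max(n,\,m\sqrt n).$$

The labeled portion alone needs $d/m^{3/2}$, and the covariates alone need $d/n$. In this range, replacing Gaussian clusters by log-concave ones costs nothing with few labels and an explicit constant factor with more labels. In lower dimensions the two null hypotheses behave very differently, and the boundary moves by jumps.

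Section 2 reviews earlier work. Section 3 gives the hypotheses and the tests. Section 4 states the main results, and Section 5 evaluates the boundary. Section 6 concludes. All proofs are in the appendix.

## 2 Existing Tests and Detection Boundaries

### 2.1 DiProPerm, SigClust and SigPal

DiProPerm (Wei et al., 2016) permutes the labels, so it tests independence of labels and covariates. SigClust compares the 2-means cluster index with its distribution under a fitted Gaussian, in the tradition of Engelman and Hartigan (1969). SigPal adds labels to the simulated data at random, so its calibration also treats labels as independent of covariates. Its consistency theorem concerns fixed $n$ and a mean difference that dominates the total noise variance. Chakravarti et al. (2019) analyze the power of SigClust in fixed dimension.

Selective inference (Gao et al., 2024; Chen and Gao, 2026) handles labels produced by a known clustering algorithm. Here the rule is unknown. Dunn et al. (2021) give a test of log-concavity that is valid in every dimension. We know of no earlier HDLSS detection boundary for that hypothesis.

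### 2.2 Detection boundaries and related techniques

Without labels and with known covariance, Verzelen and Arias-Castro (2017) obtained the rate $\|\mu\|^4\asymp d/n$. Against a fully specified Gaussian null in proportional dimension, the sharp boundary is the spectral threshold of Baik et al. (2005); see Banks et al. (2018) and Perry et al. (2018). The lower bound in Theorem 1 uses their second moment argument. What is new in that theorem is attainment by a test valid for every log-concave distribution.

Our estimators use products of independent inner products, as do those of Kong and Valiant (2017, 2018), whose results exhibit sample sizes of the form $d^{1-1/k}$. Hiding a moment-matched law along a random direction is a device of Diakonikolas et al. (2017) for statistical query lower bounds. In our problem both hypotheses contain a strongly detectable signal, so neither is close to pure noise. Skeja et al. (2026) study such "planted versus planted" problems for low-degree polynomials. Proposition 3 below gives a bound against all tests. Its proof uses the cavity method (see Talagrand, 2011) and a decomposition of Bauerschmidt and Bodineau (2019).

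## 3 Significance Analysis with an Arbitrary Labeling Rule

### 3.1 Background and Hypotheses

Let $(X_i,Y_i)\in\mathbb R^d\times\{-1,1\}$, $i\le n$, be i.i.d. We observe every $X_i$ and the first $m$ labels. Let $\mathcal C$ be either the class of Gaussian laws or the class of log-concave laws, with any mean and covariance. We test

- $H_0$: the law of $X$ is in $\mathcal C$, and the law of $Y$ given $X$ is arbitrary, against
- $H_1(\rho)$: $Y$ is uniform and $X\mid Y\sim N(\nu+Y\mu,\Sigma)$, where $\|\mu\|\ge\rho$ and $\Sigma\preceq I_d$.

The parameters $\nu,\mu,\Sigma$ are unknown. The bound on $\Sigma$ fixes the unit of length, and our tests do not use it. For $\alpha\in(0,1)$, the maximin power over all randomized tests is

$$\Pi_n(\rho)=\sup\Big\{\inf_{H_1(\rho)}E\phi:\ \sup_{H_0}E\phi\le\alpha\Big\}\ \ge\alpha .$$

Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Put

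$$\kappa=\pi/2-1\ \text{ (Gaussian null)},\qquad \kappa=1/3\ \text{ (log-concave null)}.$$

### 3.2 Proposed Method

For any law of $(X,Y)$ define

$$\Gamma=\operatorname{Cov}(X),\quad \mu=\operatorname{Cov}(X,Y),\quad \xi=\langle X-EX,\mu\rangle,\quad \sigma^2=E\xi^2 .$$

This agrees with the earlier $\mu$ under $H_1$. Under $H_0$ the law of $\xi$ is in $\mathcal C$, which restricts the moments of $(\xi,Y)$. The first restriction is elementary.

**Lemma 1.** *If a real variable $\xi$ has its law in $\mathcal C$ and $Y\in\{-1,1\}$, then $(1+\kappa)\operatorname{Cov}(\xi,Y)^2\le(1+|EY|)^2\operatorname{Var}\xi$.*

More generally, call $\big((E\xi^j)_{1\le j\le K},(EY\xi^j)_{0\le j\le L}\big)$ the *moments of order $(K,L)$*. Let $\mathcal M_{K,L}$ be the set of these vectors when $\xi$ has a law in $\mathcal C$ with mean 0 and variance 1. This set is compact, because such laws are weakly closed and have uniformly exponential tails. It depends on neither $n$ nor $d$.

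These moments can be estimated even when the direction of $\mu$ cannot. A *score* is a function

$$S(x)=\langle x-\bar X,\hat\mu\rangle,$$

where $\hat\mu$ is the unbiased sample covariance of $X$ and $Y$ on a labeled block, and $\bar X$ is the mean of a disjoint block of the same size. At a new observation, a product of $j$ independent scores has conditional expectation $\xi^j$.

Since $\Gamma$ is unrestricted under $H_0$, the test must check that these estimates are accurate. Form independent matrices $\hat\Gamma_1,\dots,\hat\Gamma_4$, each an average of $(X-X')(X-X')^\top/2$ over $\lfloor n/8\rfloor$ disjoint pairs. They may reuse the observations in the scores. Set

$$T_2=\operatorname{tr}\hat\Gamma_1\hat\Gamma_2,\qquad T_4=\operatorname{tr}\hat\Gamma_1\hat\Gamma_2\hat\Gamma_3\hat\Gamma_4,\qquad \hat D_r=\frac{|T_4|^{1/2}}m+\frac{T_2}{mr}.$$

Below, $\eta>0$ is a fixed tolerance and $\omega_n\to\infty$ slowly.

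**Algorithm 1 (moment test).** Fix $K\ge2$ and $1\le L\le K$, and let $r=\min(n^{1/K},m^{1/L})$.

1. **Direction:** construct independent scores $S_1,\dots,S_K$ from blocks of size $\lfloor m/(8K)\rfloor$.
2. **Projection:** let $\hat M_j$ be the average of $S_1(X_i)\cdots S_j(X_i)$ over the remaining observations. Let $\hat N_j$ be the average of $Y_iS_1(X_i)\cdots S_j(X_i)$ over the remaining labeled ones.
3. **Testing:** reject if $\hat M_2>\omega_n\hat D_r$ and the vector $\big((\hat M_j/\hat M_2^{j/2})_{1\le j\le K},(\hat N_j/\hat M_2^{j/2})_{0\le j\le L}\big)$ is farther than $\eta$ from $\mathcal M_{K,L}$.

When $m=o(n)$, the restriction in Lemma 1 can be tested efficiently.

**Algorithm 2 (variance test).** Fix $B\ge2$ and $\alpha'\in(0,\alpha)$.

1. **Direction:** construct $B$ independent scores from blocks of size $\lfloor m/B\rfloor$, taking the centering blocks from the unlabeled data. Put $U=\langle\hat\mu_1,\hat\mu_2\rangle$.
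2. **Projection:** evaluate $W(x)=\sum_{b\ne b'}S_b(x)S_{b'}(x)/\{B(B-1)\}$ at $N=n-2m$ other observations. Let $\bar W$ and $\hat s^2$ be the sample mean and variance.
3. **Testing:** reject if the mean label satisfies $|\bar Y|\le\eta$, if $U^2>\omega_n\hat D_m$, and if
$$\bar W+z_{\alpha'}\hat s/\sqrt N<(1+\kappa)(1+3\eta)^{-2}U^2 .$$

Finally, because $H_0$ allows any labeling rule, we may create labels ourselves.

**Algorithm 3 (no labels).** Split the sample in proportions $1-2\epsilon,\epsilon,\epsilon$.

1. **Initialization:** compute the first principal direction $\hat u$ of the first part and the mean $\bar X$ of the second.
2. **Labeling:** give the third part the labels $\tilde Y_i=\operatorname{sign}\langle X_i-\bar X,\hat u\rangle$, with $\operatorname{sign}0=1$.
3. **Testing:** apply Algorithm 1 with $(K,L)=(4,1)$ to the third part.

## 4 Theoretical Properties

All limits are as $n\to\infty$, and $a\ll b$ means $a/b\to0$. Every statement holds for both choices of $\mathcal C$. We begin with the size.

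**Proposition 1.** *Uniformly over $H_0$ and $d$, the rejection probabilities of Algorithms 1 and 3 tend to 0, and that of Algorithm 2 is at most $\alpha'+o(1)$. Here $m\to\infty$ for Algorithms 1 and 2.*

The first theorem concerns data with few labels or none.

**Theorem 1.** *Suppose that $d\gg n$, $m\ll\sqrt n$ and $n\rho_n^4/d\to\lambda$. Then $\Pi_n(\rho_n)\to\alpha$ if $\lambda<1$, and $\Pi_n(\rho_n)\to1$ if $\lambda>1$.*

Theorem 1 shows that in the SigClust setting the Gaussian assumption can be dropped without moving the detection boundary. Labels begin to matter at $m\asymp\sqrt n$.

**Theorem 2.** *Suppose that $\sqrt n\ll m\ll n$, $d\gg m\sqrt n$ and $m\sqrt n\,\rho_n^4/d\to s\in(0,\infty)$. Then*

$$\Pi_n(\rho_n)\to\Phi\Big(\frac{\kappa s}{\sqrt2}-z_\alpha\Big).$$

The least favorable null distributions are those of the toy example (1). To reach the same power, the log-concave null requires $3(\pi/2-1)\approx1.71$ times as many labels as the Gaussian null.

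**Corollary 1.** *Let $0\le m\le n$ and $R_n=d/\max(n,m\sqrt n)\to\infty$. Then $\Pi_n(\rho_n)\to\alpha$ if $\rho_n^4\ll R_n$, and $\Pi_n(\rho_n)\to1$ if $\rho_n^4\gg R_n$.*

For example, let $m=n^{2/3}$. The labeled portion alone and the covariates alone each need $\rho^4\gtrsim d/n$. Together they need only $\rho^4\gg d/n^{7/6}$.

It remains to treat $d\ll m\sqrt n$. Here the rate in Corollary 1 cannot persist for the log-concave null, since mixtures with $\Sigma=I$ and $\|\mu\|\le1$ are log-concave. Let $P_\rho$ be the law of $(\rho Y+Z,Y)$, with $Y$ uniform and $Z\sim N(0,1)$ independent. Define

$$\rho_{K,L}=\sup\{\rho\ge0:\ P_\rho\text{ has the same moments of order }(K,L)\text{ as some }(\xi,Y)\text{ with the law of }\xi\text{ in }\mathcal C\}.$$

**Theorem 3.** *Let $d=n^{\gamma+o(1)}$ and $m=n^{\beta+o(1)}\le n$, where $1<\gamma<\beta+\frac12$. Suppose that neither $1/(\gamma-\beta)$ nor $\beta/(\gamma-\beta)$ is an integer, and put*

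$$K=\Big\lfloor\frac1{\gamma-\beta}\Big\rfloor,\qquad L=\Big\lfloor\frac\beta{\gamma-\beta}\Big\rfloor .$$

*Then for fixed $\rho>0$,*

$$\Pi_n(\rho)\to\alpha\ \text{ if }\rho<\rho_{K,L},\qquad \Pi_n(\rho)\to1\ \text{ if }\rho>\rho_{K,L}.$$

Thus the sample reveals finitely many moments of one projection, and they decide the problem. Within a step, multiplying the number of labels by a power of $n$ leaves the boundary unchanged. The boundary can move only when a further moment becomes estimable.

## 5 Numerical Values of the Boundary

The first steps can be evaluated exactly.

**Proposition 2.**

(a) *$\rho_{2,1}^2=\rho_{3,2}^2=1/\kappa$.*

(b) *For the Gaussian null, $0<\rho_{3,3}<\rho_{3,2}$, and $\rho_{K,L}=0$ when $K\ge4$.*

(c) *For the log-concave null, $\rho_{4,3}^2<\rho_{3,3}^2=3$. Moreover, $\rho_{K,L}>1$ for all $K,L$, and $\rho_{K,L}\to1$ as $K\to\infty$.*

Since $\gamma>1$ forces $L\in\{K-1,K\}$, the steps are linearly ordered. The table gives the critical $\rho^2$ when $m\gg\sqrt n$ and $d\gg n$, with all comparisons holding by a power of $n$.

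| Dimension | Gaussian null | Log-concave null |
|---|---|---|
| $d\gg m\sqrt n$ | order $\{d/(m\sqrt n)\}^{1/2}$ | order $\{d/(m\sqrt n)\}^{1/2}$ |
| $m^{4/3}\ll d\ll m\sqrt n$ | $2/(\pi-2)\approx1.75$ | $3$ |
| $mn^{1/4}\ll d\ll m^{4/3}$ | a smaller positive constant | $3$ |
| $d\ll mn^{1/4}$ | $0$ | steps inside $(1,3)$ |

By Proposition 2(c), the last entry takes infinitely many values as $\gamma-\beta\downarrow0$. They decrease to 1, the value at which the mixture becomes bimodal.

## 6 Conclusion

We have determined when partially labeled HDLSS data can distinguish two Gaussian classes from an arbitrary division of one cluster. Combining the two portions improves the detection rate, and the Gaussian model of a cluster can be replaced by log-concavity at an explicit cost.

The results are asymptotic, and we have not studied finite-sample calibration. For $m\asymp\sqrt n$ and $m\asymp n$, Corollary 1 gives the rate but not the exact power. The transitions between steps, the rate at which the Gaussian boundary tends to zero when $K\ge4$, and the case of bounded $d/n$ are not treated.

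## Appendix. Technical proofs

Constants $C,c>0$ may change from line to line. To prove a statement uniformly over a hypothesis, we take an arbitrary sequence of distributions and pass to subsequences. Besides standard Gaussian inequalities, we use three results.

**(F1)** If $X$ is log-concave in any dimension and $f$ is a polynomial of degree at most $k$, then $\|f(X)\|_p\le C_{k,p}\|f(X)\|_1$ and $P(|f(X)|<\epsilon\|f(X)\|_1)\le C_k\epsilon^{1/k}$ (Carbery and Wright, 2001).

**(F2)** Let $\mathbf Z$ be an $N\times d$ standard Gaussian matrix with $1\ll N\ll d$. Let $0\preceq\Sigma\preceq I$, with $\operatorname{tr}\Sigma/d$ convergent and $\operatorname{tr}\Sigma^2/d\to t>0$. Then the spectral distribution of $(\mathbf Z\Sigma\mathbf Z^\top-\operatorname{tr}\Sigma\cdot I)/\sqrt{Nd}$ converges to the semicircle law on $[-2\sqrt t,2\sqrt t]$ (Wang and Paul, 2014, Theorem 2.1).

**(F3)** A density $e^{-V-W}$ with $\nabla^2V\succeq cI$ and $|W|\le C$ satisfies the Poincaré inequality $\operatorname{Var}f\le c^{-1}e^{2C}E\|\nabla f\|^2$ (see Bakry et al., 2014).

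### Proof of Lemma 1

We have $|\operatorname{Cov}(\xi,Y)|\le(1+|EY|)\,E|\xi-\operatorname{med}\xi|$. This settles the Gaussian case.

Let $\xi$ have a log-concave density $f$ and quantile function $Q$. The function $f\circ Q$ is concave, since its derivative is $(\log f)'\circ Q$. Hence $Q'=1/(f\circ Q)$ is convex. It follows that

$$h(t)=\tfrac12\big\{Q(\tfrac{1+t}2)-Q(\tfrac{1-t}2)\big\}$$

is convex on $[0,1)$ with $h(0)=0$, so $h(t)/t$ increases. Chebyshev's association inequality for the measure $2t\,dt$ gives $\int th\ge\frac23\int h$. Therefore

$$\operatorname{Var}\xi\ge\int h^2\ge3\Big(\int th\Big)^2\ge\frac43\Big(\int h\Big)^2=\frac43\big(E|\xi-\operatorname{med}\xi|\big)^2 .$$

Equality throughout forces $\xi$ to be uniform. ∎

### Proof of Proposition 1

For $1\le r\le m$, let $D_r=(\operatorname{tr}\Gamma^4)^{1/2}/m+\operatorname{tr}\Gamma^2/(mr)$. Since $\|\mu\|^2=\operatorname{Cov}(\xi,Y)\le\sigma$ and $\sigma^2\le\|\Gamma\|\|\mu\|^2$,

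$$\|\mu\|^4\le\sigma^2\le\|\Gamma\|^2\le mD_m .\tag{2}$$

**Lemma 2.** *Let $X$ be log-concave or have a marginal law from $H_1$, and let $Y\in\{-1,1\}$ be arbitrary.*

(a) *In Algorithm 1, $\hat M_j$ and $\hat N_j$ are unbiased for $E\xi^j$ and $EY\xi^j$. For $j\ge1$ their variances are at most $CD_r(\sigma^2+D_r)^{j-1}$.*

(b) *In Algorithm 2, $EU=\|\mu\|^2$ and $\operatorname{Var}U\le CD_m$. The conditional mean $W_0$ of $W(X)$ given the scores has mean $\sigma^2$ and variance at most $CD_m(\sigma^2+D_m)$.*

(c) *$\hat D_r=O_P(D_r)$. If $X$ is log-concave, then also $D_r=O_P(\hat D_r)$.*

*Proof.* Assume $EX=0$. In both cases $\|\langle X,u\rangle\|_p\le C_p(u^\top\Gamma u)^{1/2}$. By Minkowski's inequality, $\|X^\top AX\|_p\le C_p\operatorname{tr}A\Gamma$ for $A\succeq0$. For an independent copy $X'$, conditioning then gives

$$\|X^\top AX'\|_p\le C_p(\operatorname{tr}A\Gamma A\Gamma)^{1/2}.\tag{3}$$

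The vector $\hat\mu$ is a U-statistic with kernel $(Y-Y')(X-X')/2$, so $\Omega=\operatorname{Cov}\hat\mu\preceq C\Gamma/m$. A score has covariance kernel $k(x,x')=x^\top\Omega x'+c_0$, where

$$c_0=E\langle\bar X,\hat\mu\rangle^2\le C(\sigma^2/m+\operatorname{tr}\Gamma^2/m^2)\le CD_m .$$

Hence $\|k(X,X)\|_p\le C\operatorname{tr}\Gamma^2/m$ and $\|k(X,X')\|_p\le CD_m$.

Given $X,X'$, the expectation of $\prod_{b\le j}S_b(X)S_b(X')$ is $\{\xi\xi'+k(X,X')\}^j$. By Hölder's inequality, an average over $N$ observations, with or without the factor $Y$, has variance at most

$$C(\sigma^2+\operatorname{tr}\Gamma^2/m)^j/N+CD_m(\sigma^2+D_m)^{j-1}.$$

In Algorithm 1, $N\ge c\max(m,r^j)$, so (a) follows from (2). Letting $N\to\infty$ with $j=2$ bounds the variance of each term of $W_0$. Also $\operatorname{Var}U=2\mu^\top\Omega\mu+\operatorname{tr}\Omega^2\le CD_m$. This proves (b).

For (c), note that $ET_j=\operatorname{tr}\Gamma^j$, so the second assertion follows from (F1). Since $T_2\ge0$, we have $T_2=O_P(\operatorname{tr}\Gamma^2)$. The statistic $T_4$ is a four-sample average of $h=\langle V_1,V_2\rangle\langle V_2,V_3\rangle\langle V_3,V_4\rangle\langle V_4,V_1\rangle$, where the $V_i$ are copies of $(X-X')/\sqrt2$. Thus

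$$ET_4^2\le C\sum_{A\subset\{1,2,3,4\}}n^{-|A|}E\{E(h\mid V_A)\}^2 .$$

Terms with $|A|\le1$ are at most $C(\operatorname{tr}\Gamma^4)^2$. For $|A|\ge2$, $E(h\mid V_A)$ is a product of $|A|$ forms $V_i^\top\Gamma^{l}V_j$ with $i\ne j$, whose exponents $l$ sum to $4-|A|$. By (3), the term is at most $C(\operatorname{tr}\Gamma^2/n)^{|A|}\|\Gamma\|^{2(4-|A|)}$. Hence $|T_4|^{1/2}=O_P\{(\operatorname{tr}\Gamma^4)^{1/2}+\operatorname{tr}\Gamma^2/n\}$, and $r\le n$ finishes the proof. ∎

Now take a sequence of null distributions. We may assume $\Gamma\ne0$, since otherwise the tests never reject.

For Algorithm 1, if $\sigma^2=O(D_r)$, then $\hat M_2=O_P(D_r)$, and the condition $\hat M_2>\omega_n\hat D_r$ fails with probability tending to one. If $D_r=o(\sigma^2)$, the normalized estimates are consistent for the moments of $(\xi/\sigma,Y)$, which lie in $\mathcal M_{K,L}$. Algorithm 3 is covered by conditioning on the first two parts of the sample.

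For Algorithm 2, the first condition fails with probability tending to one if $|EY|>2\eta$. The second does so if $\|\mu\|^4=O(D_m)$. In the remaining case, $U^2/\|\mu\|^4\to1$ and $W_0/\sigma^2\to1$ in probability. Lemma 1 then gives $W_0\ge(1+\kappa)(1+3\eta)^{-2}U^2$ with probability tending to one, so rejection implies $\bar W+z_{\alpha'}\hat s/\sqrt N<W_0$.

Given the scores, the $W(X_i)$ are i.i.d. They are either constant, in which case this event is impossible, or have uniformly bounded kurtosis by (F1). The Berry–Esseen and Chebyshev inequalities bound its probability by $\alpha'+o(1)$. ∎

We record that under $H_1$, where $\Gamma=\Sigma+\mu\mu^\top$,

$$D_r\le C\{\sqrt d/m+d/(mr)+\|\mu\|^4/m\}.\tag{4}$$

### Proof of Theorem 1

**The case $\lambda<1$.** Let $v$ be uniform on the unit sphere and $X_i=\rho\xi_iv+Z_i$. Under the alternative take $\xi_i=Y_i$. Under the null take $\xi_i\sim N(0,1)$, independent of uniform labels. Condition on the observed labels. Choose $\epsilon$ with $(1+\epsilon)^2\lambda<1$, and condition the Gaussian vector $\boldsymbol\xi=(\xi_i)$ on $\|\boldsymbol\xi\|^2\le(1+\epsilon)n$. This changes the null mixture by $o(1)$ in total variation.

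Let $L_0,L_1$ be the likelihood ratios of the two mixtures with respect to pure noise. Then

$$EL_jL_k=E\,\Psi_n\big(\langle\boldsymbol\xi,\boldsymbol\xi'\rangle/\sqrt n\big),\qquad \Psi_n(x)=Ee^{\rho^2\sqrt n\,x\langle v,v'\rangle}\le e^{n\rho^4x^2/(2d)},$$

where $\boldsymbol\xi,\boldsymbol\xi'$ are independent draws from models $j,k$. Locally uniformly, $\Psi_n(x)\to e^{\lambda x^2/2}$.

For every pair $j,k$, the argument of $\Psi_n$ tends in law to $N(0,1)$. After a shift of at most $m/\sqrt n\to0$, its tails are bounded by $Ce^{-x^2/(2+2\epsilon)}$. Uniform integrability gives $EL_jL_k\to(1-\lambda)^{-1/2}$. Hence $E(L_1-L_0)^2\to0$ and $\Pi_n\to\alpha$.

**The case $\lambda>1$.** Use Algorithm 3 with $(1-2\epsilon)\lambda>1$. Note that $\|\mu\|\to\infty$. We first show that

$$|\langle\hat u,\mu\rangle|\ge c\quad\text{with probability tending to one.}\tag{5}$$

This is the usual rank-one perturbation argument (Benaych-Georges and Nadakuditi, 2011), adapted to $d\gg n$.

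After an orthogonal transformation of its rows, the centered first part is an $N\times d$ matrix $\mathbf X=y\mu^\top+\mathbf Z\Sigma^{1/2}$. Here $y$ is independent of $\mathbf Z$ and $\|y\|^2/N\to1$ in probability. Let $H_*$ be the matrix in (F2), $\hat y=y/\|y\|$ and $\theta_n=\|\mu\|^2\sqrt{N/d}$. In operator norm,

$$H=(\mathbf X\mathbf X^\top-\operatorname{tr}\Sigma\cdot I)/\sqrt{Nd}=H_*+\theta_n\hat y\hat y^\top+o_P(\theta_n).$$

Assume that $\theta_n\to\theta\in(1,\infty]$, that $\operatorname{tr}\Sigma/d$ converges, and that $\operatorname{tr}\Sigma^2/d\to t\in[0,1]$. Let $e$ be the top eigenvector of $H$. Bernstein's inequality on a net gives $\|H_*\|=O_P\{(\operatorname{tr}\Sigma^2/d)^{1/2}+(N/d)^{1/2}\}$. So $|\langle e,\hat y\rangle|\to1$ if $t=0$ or $\theta=\infty$.

Otherwise, let $g\sim N(0,\Sigma)$. Slepian's inequality gives

$$E\|\mathbf Z\Sigma^{1/2}\|\le E\max_{\|u\|=1}\{\langle g,u\rangle+\sqrt N\|\Sigma^{1/2}u\|\}+O(1).$$

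With $\hat g=g/\|g\|$, we have $\langle g,u\rangle=\|g\|(1-\|u-\hat g\|^2/2)$ and $\|\Sigma^{1/2}u\|\le\|\Sigma^{1/2}\hat g\|+\|u-\hat g\|$. Hence the maximum is at most $\|g\|+\sqrt N\|\Sigma^{1/2}\hat g\|+N/(2\|g\|)$. By Gaussian concentration,

$$\|\mathbf Z\Sigma^{1/2}\|\le(\operatorname{tr}\Sigma)^{1/2}+(N\operatorname{tr}\Sigma^2/\operatorname{tr}\Sigma)^{1/2}+o_P(\sqrt N),$$

so $\lambda_{\max}(H_*)\le2\sqrt t+o_P(1)$.

By orthogonal invariance and (F2), $\hat y^\top(z-H_*)^{-1}\hat y\to(z-\sqrt{z^2-4t})/(2t)$ for $z>2\sqrt t$. This limit exceeds $1/\theta$ for some such $z$. For that $z$, $\lambda_{\max}(H)\ge z-o_P(1)$, and therefore $\theta\langle e,\hat y\rangle^2\ge z-2\sqrt t-o_P(1)$.

In every case $\hat u=\mathbf X^\top e/\|\mathbf X\|$ satisfies $\langle\hat u,\mu\rangle^2\ge cN\|\mu\|^4/(d+N\|\mu\|^2)$ with probability tending to one. This proves (5).

Condition on the first two parts. With probability tending to one, $|\langle\bar X-\nu,\hat u\rangle|\le|\langle\hat u,\mu\rangle|/2$, and then $|E\tilde YY|\ge2\Phi(c/2)-1$. Moreover,

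$$\tilde\mu=\operatorname{Cov}(X,\tilde Y)=(E\tilde YY)\mu+\Sigma^{1/2}E(\tilde YZ),\qquad\|E(\tilde YZ)\|\le1 .$$

So $\langle X-\nu,\tilde\mu\rangle$ is $Y$ times a number of order $\|\mu\|^2$, plus Gaussian noise of order at most $\|\mu\|$. Its standardized fourth moment tends to 1. On the compact set $\mathcal M_{4,1}$ the fourth moment exceeds 1, so for small $\eta$ the moment vector is eventually $2\eta$ away from that set.

For the third part, (4) gives $D_r\le Cn^{-1/4}\|\mu\|^4$. By Lemma 2, the test with $\omega_n=\log n$ rejects with probability tending to one. ∎

### Proof of Theorem 2

**Power of Algorithm 2.** Under $H_1(\rho_n)$ we have $\|\mu\|\to\infty$, so $\sigma^2/\|\mu\|^4\to1$. By (4),

$$D_m/\|\mu\|^4\le C(\sqrt{n/d}+\sqrt n/m+1/m)\to0 .$$

If $\omega_n$ grows slowly enough, the first two rejection conditions hold with probability tending to one. Both $U^2$ and $W_0$ equal $\|\mu\|^4(1+o_P(1))$.

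It remains to bound the conditional variance $V$ of $W(X)$. Let $m'=\lfloor m/B\rfloor$, and let $s_b^2\to1$ be the sample variance of the labels in block $b$. Then $\hat\mu_b=s_b^2\mu+s_b(m'-1)^{-1/2}\Sigma^{1/2}g_b$, with independent standard Gaussian vectors $g_b$. For $X=\nu+Y\mu+\Sigma^{1/2}Z$ we obtain

$$S_b(X)=\langle Z,a_b\rangle+R_b,\qquad a_b=s_b(m'-1)^{-1/2}\Sigma g_b ,$$

where the conditional $L^4$ norm of $R_b$ is $O_P(\|\mu\|^2)$. Also $m'\langle a_b,a_{b'}\rangle=1\{b=b'\}\operatorname{tr}\Sigma^2+o_P(d)$. Hence

$$\sqrt V\le\Big(\sqrt{\tfrac{2B}{B-1}}+o_P(1)\Big)\frac dm+O_P\big(\|\mu\|^2\sqrt{d/m}+\|\mu\|^4\big).$$

Since $\|\mu\|^2\sqrt{d/m}\le n^{-1/4}d/m+n^{1/4}\|\mu\|^4$, it follows that

$$\sqrt{V/N}\le\Big(s^{-1}\sqrt{\tfrac{2B}{B-1}}+o_P(1)\Big)\|\mu\|^4 .$$

The variable $W(X)$ is quadratic in $(Y,Z)$, so it has bounded kurtosis by hypercontractivity. For small $\eta$, the central limit theorem shows that the limiting power is at least

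$$\Phi\Big(\big\{(1+\kappa)(1+3\eta)^{-2}-1\big\}s\sqrt{\tfrac{B-1}{2B}}-z_{\alpha'}\Big).$$

Now let $B\to\infty$, $\eta\downarrow0$ and $\alpha'\uparrow\alpha$.

**Optimality.** Use model (1) with $\mu\sim N(0,\tau I_d)$ and $\tau=(1+d^{-1/4})\rho_n^2/d$. Then $P(\|\mu\|\ge\rho_n)\to1$, $d\tau^2m\sqrt n\to s$ and $\tau n\to0$. Under the alternative, $\xi=\pm1$. Under the null, $\xi$ is $N(0,\pi/2)$ or uniform on $[-2,2]$, according to $\mathcal C$. In all cases $E|\xi|=1$, while $w=E\xi^2$ is 1 under the alternative and $1+\kappa$ under the null.

Multiply the labeled observations by their labels. Then $\boldsymbol\xi=\boldsymbol\xi_0+\zeta$, where $\boldsymbol\xi_0$ consists of $m$ ones followed by zeros, and $\zeta$ has independent centered sub-Gaussian coordinates. Condition on $\|\zeta\|^2\le Cn$, an event of probability tending to one. Let $\mathbb R_0$ be the law of the data when $\zeta=0$, and let $L_w$ be the likelihood ratio with respect to $\mathbb R_0$.

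Given $\boldsymbol\xi$, the columns of the data are independent $N(0,I+\tau\boldsymbol\xi\boldsymbol\xi^\top)$. Put

$$V=(I+\tau\boldsymbol\xi_0\boldsymbol\xi_0^\top)^{-1/2}[\boldsymbol\xi_0,\zeta],\qquad J=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad\Delta=\tau VJV^\top .$$

Then $\|\Delta\|\le C\tau n\to0$. For an independent copy $\zeta'$, let $M=V^\top V'$. A Gaussian integral gives

$$E_{\mathbb R_0}L_w^2=E\det(I-\Delta\Delta')^{-d/2}=E\{1-\tau^2A+\tau^4(\det M)^2\}^{-d/2},\tag{6}$$

where $A=2M_{11}M_{22}+2M_{12}M_{21}+2(M_{12}+M_{21})M_{22}+M_{22}^2$.

Write $a=\langle\boldsymbol\xi_0,\zeta\rangle$, $a'=\langle\boldsymbol\xi_0,\zeta'\rangle$ and $b=\langle\zeta,\zeta'\rangle$. Then

$$(M_{11},M_{21},M_{12})=\frac{(m,a,a')}{1+\tau m},\qquad M_{22}=b-\frac{\tau aa'}{1+\tau m}.$$

The variables $a/\sqrt m$, $a'/\sqrt m$ and $b/\sqrt n$ are uniformly sub-Gaussian, and $b/\sqrt n\Rightarrow N(0,w^2)$. Since $\sqrt n\ll m$, the logarithm of the integrand in (6) is $sb/\sqrt n+o_P(1)$. As $\tau^2|A|\le C\tau^2n^2\to0$, it is also at most

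$$d\tau^2|A|\le C\Big(\frac{|b|}{\sqrt n}+\frac{\sqrt n}m\cdot\frac{b^2}n+\frac1{\sqrt n}\cdot\frac{a^2+a'^2}m\Big).$$

This gives uniform integrability. Hence $E_{\mathbb R_0}L_w^2\to e^{t_w^2}$, where $t_w=sw/\sqrt2$.

Let $u$ be the unit vector along $\sum_{i\le m}X_i$, and let

$$T=\{2(n-m)\}^{-1/2}\sum_{i>m}(\langle X_i,u\rangle^2-1).$$

In each model, $\langle\mu,u\rangle^2=(1+o_P(1))m\|\mu\|^4/d=(s+o_P(1))/\sqrt n$. So $T\Rightarrow N(0,1)$ under $\mathbb R_0$, and $T\Rightarrow N(t_w,1)$ in model $w$.

We now argue as in small subgraph conditioning (Janson, 1995). For bounded continuous $f$ and $Z\sim N(0,1)$,

$$E_{\mathbb R_0}\{L_w-f(T)\}^2\to e^{t_w^2}-2Ef(Z+t_w)+Ef(Z)^2=E\{e^{t_wZ-t_w^2/2}-f(Z)\}^2 .$$

Therefore $L_w-e^{t_wT-t_w^2/2}\to0$ in $\mathbb R_0$-probability. The bounded second moments transfer this convergence to both models. By the Neyman–Pearson lemma, the limiting power at level $\alpha$ is at most $\Phi(t_{1+\kappa}-t_1-z_\alpha)$. ∎

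### Proof of Corollary 1

The power $\Pi_n$ is monotone in $m$, $n$ and $\rho$. If $\rho_n^4\ll R_n$, replace $(m,n)$ by $(\omega\max(m,\sqrt n),\,\omega^{3/2}n)$ with $\omega\to\infty$ slowly, and apply Theorem 2 with arbitrarily small $s$.

If $\rho_n^4\gg R_n$ and $m=O(\sqrt n)$, discard the labels and apply Theorem 1. If instead $m\gg\sqrt n$, keep $m/\omega$ labels and apply Theorem 2 with arbitrarily large $s$. ∎

### Proof of Theorem 3

The assumptions imply $K\ge2$ and $1\le L\le K$.

**The case $\rho>\rho_{K,L}$.** Under $H_1(\rho)$, the pair $(\xi/\sigma,Y)$ is the standardized version of $P_{\rho'}$, where $\rho'=\|\mu\|^2/(\mu^\top\Sigma\mu)^{1/2}\in[\rho,\infty]$. These moment vectors form a compact curve. It misses $\mathcal M_{K,L}$, by the definition of $\rho_{K,L}$ for finite $\rho'$ and by Lemma 1 for $\rho'=\infty$. Let $2\eta$ be the distance between the two sets.

By the choice of $K$ and $L$, $d/(mr)\le n^{-c}$. Since $\sqrt d/m\le\{d/(mr)\}^{1/2}$, (4) gives $D_r\le n^{-c}\sigma^2$. By Lemma 2, Algorithm 1 with $\omega_n=\log n$ has power tending to one.

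**The case $\rho<\rho_{K,L}$.** Call a law of $(\xi,Y)$ *regular* if $Y$ is uniform, $E\xi=0$, and each of the densities $p$ of $\xi$, of $\xi\mid Y=1$ and of $\xi\mid Y=-1$ satisfies the following:

- $p$ is positive and $C^1$, with $|p'(t)/p(t)|\le C(1+|t|)$;
- $-\log p$ is the sum of a strongly convex function and a bounded function.

**Proposition 3.** *Let $P,Q$ be regular laws with the same moments of order $(K,L)$, where $1\le L\le K$. Draw $v$ uniformly from the unit sphere, draw $(\xi_i,Y_i)$ from $P$, and set $X_i=\xi_iv+(I-vv^\top)Z_i$. Let $\mathbb P$ be the law of the partially labeled sample, and define $\mathbb Q$ likewise. Put $a=m/d$. If $m\ge1$, $d\le n^C$ and*

$$e^2:=na^{K+1}+ma^{L+1}+n/d\le n^{-c},$$

*then $\|\mathbb P-\mathbb Q\|_{TV}\to0$.*

The condition on $e$ holds in Theorem 3. The law $P=P_\rho$ is regular, because $\log\cosh(\rho t)$ differs by a bounded function from $\rho(t^2+4\rho^2)^{1/2}$, whose second derivative is at most $1/2$. For this $P$, the law $\mathbb P$ is a mixture of alternatives. If the $\xi$-marginal of $Q$ is in $\mathcal C$, then $\mathbb Q$ is a mixture of null distributions. It therefore suffices to construct such a regular $Q$.

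Choose $\rho_1>\rho$ and $(\xi_1,Y)$ matching $P_{\rho_1}$, with the law of $\xi_1$ in $\mathcal C$. For $b=\rho/\rho_1$, the pair $(b\xi_1+\sqrt{1-b^2}Z,Y)$ matches $P_\rho$. Its marginal density $q$ is in $\mathcal C$ and is smooth, with $-(1-b^2)^{-1}\le(\log q)''\le0$. Its label probability $\pi(t)=P(Y=1\mid\xi=t)$ is smooth and lies in $(0,1)$.

Modify $\pi$ smoothly outside $[-1/\epsilon,1/\epsilon]$ so that it stays in $(0,1)$ and equals $1/2$ far out. In the log-concave case, also multiply $q$ by $e^{-\epsilon t^2}$. As $\epsilon\to0$, the mass and moments change by $o(1)$.

To restore them, fix a smooth bump $\chi\ge0$ supported in a compact interval where $(\log q)''<0$. The matrices $(\int t^{i+j}\chi)_{i,j}$ are invertible. So adding $\chi$ times a polynomial to $q$, if $q$ was changed, restores its mass and first $K$ moments. Adding $\chi/q$ times a polynomial to $\pi$ then restores $EY\xi^j$ for $0\le j\le L$.

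Both corrections tend to zero in $C^2$. For small $\epsilon$, the new $q$ is strongly log-concave and lies in $\mathcal C$. The new $\pi$ has a bounded derivative and is bounded away from 0 and 1. This law is regular. ∎

### Proof of Proposition 3

We show that the two models make nearly the same prediction for each successive observation.

Condition on the observed labels, which have the same law in both models. Let $p_i$ be the density of $\xi_i$ given those labels, and put $\ell_i=p_i/\varphi$, where $\varphi$ is the standard normal density. Given $v$, the observation $X_i$ has density $\ell_i(\langle x,v\rangle)$ with respect to $N(0,I_d)$. For $S\subset\{1,\dots,n\}$, let $E_S$ denote posterior expectation over $v$ given $(X_i)_{i\in S}$, and put $v_S=E_Sv$.

Write $A\prec b$, or $A=O_\prec(b)$, if for every $\epsilon,D>0$ the event $\|A\|>n^\epsilon b$ has probability at most $n^{-D}$ for large $n$, uniformly in $S$, $i$ and the labels. Steps 1–3 concern one model under its own law.

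**Step 1. Posterior concentration.** Let $\mathbf X$ be the matrix with rows $X_i$, $i\in S$, and let $G=\mathbf X\mathbf X^\top$. This is a Wishart matrix with $d-1$ degrees of freedom plus $\boldsymbol\xi\boldsymbol\xi^\top$, so $G/d-I\prec\sqrt{n/d}$. On the event $\|G/d-I\|\le(n/d)^{1/4}$ we prove

$$\operatorname{Cov}_S(v)\preceq(C/d)I,\qquad E_Se^{cd\|w\|^2}\le e^{Cn},\tag{7}$$

where $w$ is the projection of $v$ on the row space of $\mathbf X$.

Put $\zeta=\mathbf Xv$, so that $w=\mathbf X^\top G^{-1}\zeta$ and $u:=\|w\|^2=\zeta^\top G^{-1}\zeta$. With $k=(d-|S|-2)/2$, the posterior density of $\zeta$ is proportional to

$$e^{\|\zeta\|^2/2}(1-u)_+^k\prod_{i\in S}p_i(\zeta_i).$$

Fix a small $\epsilon_0$. For $u_0\in[0,\epsilon_0]$ consider the probability density

$$\varrho(\zeta)\propto e^{\zeta^\top J\zeta/2}\prod_{i\in S}p_i(\zeta_i),\qquad J=I-\frac{2k}{1-u_0}G^{-1}.$$

For large $n$, $\|J\|\le2\epsilon_0$. The $p_i$ have Gaussian tails, so bounding numerator and denominator by products gives $E_\varrho e^{\epsilon_0\|\zeta\|^2}\le e^{Cn}$.

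Following Bauerschmidt and Bodineau (2019), let $A=J+3\epsilon_0I$ and $z=A^{1/2}\zeta+g$, where $\zeta\sim\varrho$ and $g$ is standard Gaussian. Given $z$, the coordinates of $\zeta$ are independent, with densities proportional to $p_i(t)\exp\{-3\epsilon_0t^2/2+(A^{1/2}z)_it\}$. By (F3) and tensorization, this conditional law has a Poincaré constant $C_0$ that depends on neither $z$ nor $\epsilon_0$.

Take $5\epsilon_0C_0\le1/2$. The negative log density of $z$ has Hessian $I-A^{1/2}\operatorname{Cov}(\zeta\mid z)A^{1/2}\succeq I/2$. Also

$$\|\nabla_zE(f\mid z)\|^2=\|A^{1/2}\operatorname{Cov}(\zeta,f\mid z)\|^2\le\tfrac12\operatorname{Var}(f\mid z).$$

The variance decomposition now gives $\operatorname{Var}_\varrho f\le2E\operatorname{Var}(f\mid z)\le2C_0E_\varrho\|\nabla f\|^2$.

We have $E_\varrho u\le Cn/d$ for every $u_0$, so by continuity we may choose $u_0=E_\varrho u$. The Poincaré inequality gives $\operatorname{Var}_\varrho u\le Cn/d^2$. Hence $|u-u_0|\le d^{-1/2}$ with $\varrho$-probability at least $1/2$.

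The posterior is $\varrho$ reweighted by $(1-t)_+^ke^{kt}$, where $t=(u-u_0)/(1-u_0)$. This weight is at most 1 everywhere and at least $c$ on the preceding event. So the posterior density is at most $C\varrho$. This yields $\operatorname{Cov}_S(\zeta)\preceq CI$ and the exponential bound in (7). Given $w$, the vector $v-w$ is uniform on a sphere in the orthogonal complement. Thus $v_S=E_Sw$, and (7) follows. In particular, $\|v_S\|^2\le Cn/d$.

**Step 2. Adding one observation.** For $f$ with $|f(t)|\le Ce^{(1/2-c)t^2}$, define

$$F_f(h,q)=Ef(h+\sqrt{1-q}\,Z),\qquad c_j(f)=Ef(Z)\mathrm{He}_j(Z),\qquad H_j(h,q)=q^{j/2}\mathrm{He}_j(h/\sqrt q),$$

where $\mathrm{He}_j$ are the Hermite polynomials. The functions $\ell_i$, $\ell_i'$ and $t\ell_i'(t)$ satisfy the growth condition. The function $F_f$ is smooth for $-c<q<1$ and solves $\partial_qF=-\frac12\partial_h^2F$. So for fixed $I$, $|h|\le1$ and $0\le q\le1/2$,

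$$F_f(h,q)=\sum_{j<I}\frac{c_j(f)}{j!}H_j(h,q)+O(|h|^I+q^{I/2}).\tag{8}$$

Let $x\sim N(0,I_d)$ be independent of the data. We claim that

$$E_Sf(\langle x,v\rangle)=F_f(\langle x,v_S\rangle,\|v_S\|^2)+O_\prec(d^{-1/2}).\tag{9}$$

Decompose $x=x_\parallel+x_\perp$ along the row space. Put $d'=d-|S|$ and $R=\|x_\perp\|^2/d'=1+O_\prec(d^{-1/2})$. Given $x$ and $w$, write $h=\langle x,w\rangle$ and $q=\|w\|^2$. Then $\langle x,v\rangle=h+\sqrt{(1-q)R}\,t$, where $t$ has density proportional to $(1-t^2/d')_+^{(d'-3)/2}$. This density differs from $\varphi(t)$ by at most $Cd^{-1}(1+t^4)e^{-(1-3/d')t^2/2}$.

For $R$ near 1 and all $h\in\mathbb R$, $q\in[0,1]$, it follows that

$$\Big|E_tf(\langle x,v\rangle)-\sum_{j<I}\frac{c_j(f)}{j!}H_j(h,q)\Big|\le Ce^{Ch^2}\big(|R-1|+d^{-1}+|h|^I+q^{I/2}\big).\tag{10}$$

Indeed, for $|h|\le1$ and $q\le1/2$ we use smoothness and (8). Otherwise both terms on the left are at most $Ce^{Ch^2}$.

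Choose $I$ with $(n/d)^I\le1/d$, and average (10) over $w$. For any $p$, choose $\epsilon_p$ small. On $\{q\le\epsilon_p\}$, Minkowski's inequality and (7) show that the posterior averages of $e^{Ch^2}$ and $e^{Ch^2}(|h|^I+q^{I/2})$ have $L^p$ norms in $x$ of orders $1$ and $(n/d)^{I/2}$. The region $\{q>\epsilon_p\}$ contributes at most $C\exp(C\|x_\parallel\|^2+Cn-c\epsilon_pd)$, which is negligible because $\|x_\parallel\|^2\prec n$. So the averaged error is $O_\prec(d^{-1/2})$.

Next, $E_x\{H_j(\langle x,w\rangle,\|w\|^2)H_j(\langle x,w'\rangle,\|w'\|^2)\}=j!\langle w,w'\rangle^j$. For independent posterior draws $w,w'$, this gives

$$E_x\big\{E_SH_j(h,q)-H_j(\langle x,v_S\rangle,\|v_S\|^2)\big\}^2=j!\big\{E_S\langle w,w'\rangle^j-2E_S\langle w,v_S\rangle^j+\|v_S\|^{2j}\big\}.$$

Both inner products lie in $[-1,1]$, have mean $\|v_S\|^2$, and have variance at most $C/d$ by (7). A second-order expansion bounds the right side by $C/d$. Gaussian hypercontractivity and (8) now give (9).

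For $i\notin S$, the conditional law of $X_i$ given the rows in $S$ has density $E_S\ell_i(\langle x,v\rangle)$ with respect to $N(0,I_d)$. By Jensen's inequality, for small $c$,

$$E_x\{E_S\ell_i(\langle x,v\rangle)\}^{1+c}\le\int p_i^{1+c}\varphi^{-c}\le C.\tag{11}$$

By Hölder's inequality, (9) also holds with $x=X_i$. Likewise, $\langle X_i,b\rangle\prec\|b\|$ for any vector $b$ determined by the rows in $S$.

**Step 3. An equation for the posterior mean.** Let $\psi_i=\ell_i'/\ell_i$ and $T=\sum_{i\in S}\zeta_i\psi_i(\zeta_i)$. Integration by parts on the sphere gives

$$(d-1+E_ST)\,v_S=\sum_{i\in S}X_iE_S\psi_i(\zeta_i)-\operatorname{Cov}_S(v,T).$$

Since $|T|\le C(n+\|\zeta\|^2)$, (7) shows that the last term has norm at most $Cn/\sqrt d$. Define

$$A_i=F_{\ell_i'}/F_{\ell_i},\qquad B_i=F_{t\ell_i'}/F_{\ell_i},\qquad h_i=\langle X_i,v_{S\setminus i}\rangle,\qquad q_i=\|v_{S\setminus i}\|^2 .$$

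The functions $A_i,B_i$ are smooth near the origin, where $F_{\ell_i}=1$, and $|h_i|+\sqrt{q_i}\prec\sqrt{n/d}$. We have $E_S\psi_i(\zeta_i)=E_{S\setminus i}\ell_i'(\zeta_i)/E_{S\setminus i}\ell_i(\zeta_i)$, and similarly for $\zeta_i\psi_i(\zeta_i)$. Applying (9) and $\|\mathbf X\|\prec\sqrt d$ yields

$$v_S=\frac{\sum_{i\in S}X_iA_i(h_i,q_i)}{d-1+\sum_{i\in S}B_i(h_i,q_i)}+O_\prec(d^{-1/2}).\tag{12}$$

For unlabeled $i$, $A_i(0,0)=E\xi=0$, so $A_i(h_i,q_i)\prec\|v_{S\setminus i}\|$. For labeled $i$, $A_i(h_i,q_i)\prec1$. If $v_S\prec b$ uniformly in $S$, then (12) improves this to $v_S\prec\sqrt a+b\sqrt{n/d}$. Finitely many iterations give

$$v_S\prec\sqrt a .\tag{13}$$

**Step 4. Comparing the two posteriors.** Let $\mathbb P_j,\mathbb Q_j$ be the laws of the first $j$ observations. Let $\mathbb M_j$ be the measure whose density is the minimum of their densities. Under $\mathbb M_j$, the preceding estimates hold for both posteriors, computed from the same data, for $S\subset\{1,\dots,j\}$. We distinguish the models by superscripts.

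Let $k_i=L$ for labeled $i$ and $k_i=K$ otherwise. Moment matching gives $c_l(\ell_i^P)=c_l(\ell_i^Q)$ for $l\le k_i$. Integration by parts gives $c_l(\ell')=c_{l+1}(\ell)$ and $c_l(t\ell')=c_{l+2}(\ell)+lc_l(\ell)$. With $b=|h|+\sqrt q$, (8) therefore shows that near the origin

$$F_{\ell_i^P}-F_{\ell_i^Q}=O(b^{k_i+1}),\qquad A_i^P-A_i^Q=O(b^{k_i}),\qquad B_i^P-B_i^Q=O(b^{k_i-1}).\tag{14}$$

Suppose that $v_S^P-v_S^Q\prec\delta$ uniformly in $S$. Then $h_i^P-h_i^Q\prec\delta$ and $q_i^P-q_i^Q\prec\sqrt a\,\delta$. By (13) and (14), the two values of $A_i$ in (12) differ by $O_\prec(\delta+a^{k_i/2})$. Those of $B_i$ differ by $O_\prec(\delta+a^{(k_i-1)/2})$.

Since $\sum_ia^{k_i}\le e^2/a$ and $\sum_ia^{(k_i-1)/2}\le\sqrt n\,e/a$, subtracting the two equations (12) gives

$$v_S^P-v_S^Q\prec\frac{\sqrt n\,\delta+e/\sqrt a}{\sqrt d}+\frac{\sqrt a}d\Big(n\delta+\frac{\sqrt n\,e}a\Big)+\frac1{\sqrt d}\le C\Big(\delta\sqrt{\frac nd}+\frac e{\sqrt m}\Big).$$

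Starting with $\delta=2$ and iterating finitely many times, we obtain

$$v_S^P-v_S^Q\prec e/\sqrt m .\tag{15}$$

**Step 5. Summing the prediction errors.** Let $S=\{1,\dots,i-1\}$. Let $\Lambda_i^P(x)=E_S^P\ell_i^P(\langle x,v\rangle)$ be the predictive density of $X_i$, and define $\Lambda_i^Q$ likewise. Work under $\mathbb M_{i-1}\otimes N(0,I_d)$.

By (9) and (13), both densities are $1+O_\prec(\sqrt a)$. For labeled $i$, (14) and (15) give

$$\Lambda_i^P-\Lambda_i^Q\prec e/\sqrt m+a^{(L+1)/2}+d^{-1/2}\le3e/\sqrt m .$$

For unlabeled $i$ we have $\partial_hF_{\ell_i}(0,0)=E\xi=0$, which gains a factor $\sqrt a$:

$$\Lambda_i^P-\Lambda_i^Q\prec\sqrt a\,e/\sqrt m+a^{(K+1)/2}+d^{-1/2}\le3e/\sqrt n .$$

Put $\mathcal H_i=E_x\{(\Lambda_i^P)^{1/2}-(\Lambda_i^Q)^{1/2}\}^2$. On the exceptional events, bound the integrand by $\Lambda_i^P+\Lambda_i^Q$ and use (11). We obtain

$$\sum_{i=1}^n\int\mathcal H_i\,d\mathbb M_{i-1}\le n^{o(1)}e^2\to0 .$$

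Finally, $R_i=d\mathbb Q_i/d\mathbb P_i$ is a positive $\mathbb P$-martingale with $R_0=1$. Let $\tau$ be its first exit time from $[1/2,2]$, capped at $n$. Since $E_{\mathbb P}\{(R_i/R_{i-1})^{1/2}\mid X_1,\dots,X_{i-1}\}=1-\mathcal H_i/2$,

$$E_{\mathbb P}(\sqrt{R_\tau}-1)^2=\sum_{i=1}^nE_{\mathbb P}\big[1\{\tau\ge i\}\sqrt{R_{i-1}}\,\mathcal H_i\big]\le\sqrt2\sum_{i=1}^n\int\mathcal H_i\,d\mathbb M_{i-1}\to0 .$$

So the exit probability tends to zero, and $R_n\to1$ in $\mathbb P$-probability. Hence $\|\mathbb P-\mathbb Q\|_{TV}=E_{\mathbb P}(1-R_n)_+\to0$. ∎

### Proof of Proposition 2

Under $P_\rho$ we have $EY\xi=\rho$, $E\xi^2=1+\rho^2$, $EY\xi^3=\rho^3+3\rho$ and $E\xi^4=3(1+\rho^2)^2-2\rho^4$. The supremum defining $\rho_{K,L}$ is attained when $K\ge2$ and $L\ge1$, by Lemma 1 and compactness.

(a) Lemma 1 gives $\kappa\rho^2\le1$. Equality is attained by a centered Gaussian or uniform $\xi$ with $Y=\operatorname{sign}\xi$. The other moments of order $(3,2)$ match by symmetry.

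(b) At $\kappa\rho^2=1$ we must have $Y=\operatorname{sign}\xi$. Then $EY\xi^3=2\rho(1+\rho^2)\ne\rho^3+3\rho$, since $\rho\ne1$. For small $\rho$, the two nonzero labeled moments can be matched by taking $E(Y\mid\xi)$ to be a small bounded odd function. Thus $0<\rho_{3,3}<\rho_{3,2}$. A Gaussian law has $E\xi^4=3(E\xi^2)^2$, which forces $\rho=0$ when $K\ge4$.

(c) At $\rho^2=3$, the law of $\xi$ must be uniform on $[-2\sqrt3,2\sqrt3]$. It has $E|\xi|^3=6\sqrt3=\rho^3+3\rho$, but $E\xi^4=28.8\ne30$. This proves the first assertion.

Let $p_\rho$ be the mixture density, so that $(\log p_\rho)''=-1+\rho^2\operatorname{sech}^2(\rho t)$. Choose a smooth compactly supported $h$ that equals $-t^2p_1(t)$ near 0 and is orthogonal to all polynomials of degree at most $K$. For small $\epsilon>0$, the density $p_1+\epsilon h$ is strongly log-concave. Hence $p_\rho+\epsilon h$ is log-concave for some $\rho>1$. Adding $\epsilon h$ to both class densities preserves the moments of order $(K,L)$, so $\rho_{K,L}>1$.

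Conversely, the smoothing used in the proof of Theorem 3 shows that every $\rho<\rho_{K,L}$ can be matched. If some $\rho>1$ could be matched for arbitrarily large $K$, log-concave laws would converge to $p_\rho$ in moments, and hence weakly. This is impossible, since $p_\rho$ is not log-concave. ∎
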